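# Spectral-Pruning revisited: Bounding the compression error via a single minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Spectral-Pruning, due to Suzuki et al., bounds the error of a pruned neural network through the degree of freedom $N$ of each layer. Its known proof rests on a modified form of Bach's kernel quadrature theorem, and hence on a Bernstein inequality for random operators. We give a short deterministic proof. We minimize one function of a list of nodes and a real parameter, and the Sherman–Morrison formula shows that a good list must exist. The proof keeps the original weights, side constraint and constants. It also shows that width $16N$ suffices in place of $5N\log(80N)$. One factor that the original statement absorbs into a universal constant is kept explicit, and we show that it cannot be absorbed in general.

## 1 Introduction

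Pruning makes a trained network smaller by keeping a few nodes in each layer and reconstructing the others from them. A basic question is how many nodes must be kept. Suzuki et al. [11, Theorem 1] answered it in terms of the degree of freedom, a smoothed count of the large eigenvalues of the layer's covariance matrix.

Their theorem is deterministic, but their proof is probabilistic. It samples nodes by leverage score and applies a strengthening of Bach's Proposition 1 [1], for which the reader must rework Bach's concentration argument. It then intersects that event with a second one to meet a side constraint, and refers to [10] for the passage from one layer to the whole network.

In this paper, we prove the theorem from elementary matrix algebra. Our contributions are the following:

- We replace sampling and concentration with a lemma whose proof is one minimization and one identity (Lemma 1). Unlike the usual barrier arguments, it has no iteration, step size or invariant.
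- We derive every assertion of the theorem from this lemma, under a weaker condition on the width. The trace version published later in [12] follows in the same way.

## 2 Model compression problem and its algorithm

We recall the setting of [11, 12]. The trained network $\hat f=\hat F_L$ is given by
$$\hat F_1(x)=W^{(1)}x+b^{(1)},\qquad \hat F_\ell=W^{(\ell)}\eta(\hat F_{\ell-1})+b^{(\ell)}\quad(2\le\ell\le L).$$
Here $W^{(\ell)}\in\mathbb R^{m_{\ell+1}\times m_\ell}$ has rows $W^{(\ell)}_j$, $m_{L+1}=1$, and $\eta$ acts entrywise. For inputs $x_1,\dots,x_n$, put $\|g\|_n^2=\frac1n\sum_i\|g(x_i)\|^2$. A *list* of indices may contain repetitions, and sums over a list count them.

### 2.1 Reconstruction of a layer

Fix $\ell\ge2$, a target width $k\ge1$ and $\lambda>0$, and drop the layer index. Let $\phi=\eta(\hat F_{\ell-1})$ and $\Sigma=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top\ne0$. Define
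$$P=\Sigma(\Sigma+\lambda I)^{-1},\qquad N=\operatorname{Tr}P,\qquad \tau_j=P_{jj}/N,\qquad w_j=k\lambda\tau_j .$$
Then $N$ is the *degree of freedom*, and the *leverage scores* $\tau_j$ sum to one. A node with $\tau_j=0$ vanishes on the sample and is not a candidate for selection.

For a list $J$, let $I_w=\operatorname{diag}(w_j)_{j\in J}$, $\|a\|_w^2=a^\top I_wa$, and
$$A_J=\Sigma_{:,J}(\Sigma_{J,J}+I_w)^{-1},\qquad E_J=\Sigma-A_J\Sigma_{J,:}.$$
The ridge regression of $z^\top\phi$ on $\phi_J$ has coefficient vector $a=A_J^\top z$. Expanding the square gives
$$\|z^\top\phi-a^\top\phi_J\|_n^2+\|a\|_w^2=z^\top E_Jz. \tag{1}$$
If $\Sigma=U^\top U$ and $U$ has columns $u_j$, the Woodbury identity gives
$$E_J=U^\top\Big(I+\sum_{j\in J}\frac{u_ju_j^\top}{w_j}\Big)^{-1}U. \tag{2}$$

### 2.2 Algorithm description

Let $\rho=\max_j\|W_j\|$. Choose a set $\tilde J$ of important outputs, and let $Z$ have the rows $W_j/r$ for $j\in\tilde J$, with any normalization $0<r\le\rho$. Given $\theta\in[0,1]$, Spectral-Pruning solves
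$$\min_{|J|=k}\ \mathcal L(J),\qquad \mathcal L(J)=\theta\|E_J\|_{\rm op}+(1-\theta)\|ZE_JZ^\top\|_{\rm op}. \tag{3}$$
For the analysis of the whole network, one adds the side constraint
$$\sum_{j\in J}\frac1{\tau_j}\le\frac53mk,\qquad\text{equivalently}\qquad\sum_{j\in J}\frac1{w_j}\le\frac{5m}{3\lambda}. \tag{4}$$

Given the selected lists $J_2,\dots,J_L$, the compressed network is $f^\sharp=F^\sharp_L$, where
$$F^\sharp_1=\hat F_1,\qquad F^\sharp_\ell=W^{(\ell)}A_{J_\ell}\,\eta(F^\sharp_{\ell-1})_{J_\ell}+b^{(\ell)}.$$
Only the coordinates of $F^\sharp_{\ell-1}$ in $J_\ell$ are used, so $f^\sharp$ has hidden widths $k_2,\dots,k_L$.

## 3 Compression accuracy analysis

**Assumption 1.** The activation $\eta$ is 1-Lipschitz. Either $\rho_\ell\le R/\sqrt{m_\ell}$ for all $\ell$, as in [11], or $\rho_\ell\le R/\sqrt{m_{\ell+1}}$ for all $\ell$, as in [12].

In each layer, define
$$\zeta=\theta+(1-\theta)\|ZPZ^\top\|_{\rm op},\qquad 
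\alpha_j=\begin{cases}1&(j\in\tilde J),\\[2pt] \theta^{-1}\max_{i\notin\tilde J}\|W_i\|^2/\rho^2&(j\notin\tilde J).\end{cases}$$
The second case is read as $\infty$ when $\theta=0$. Restoring the layer index, put $\alpha_\ell=\max_j\alpha_{j,\ell}$.

**Theorem 1 (Compression rate via degree of freedom).** *Suppose that, for $2\le\ell\le L$,*
$$k_\ell\ge\min\{16N_\ell,\ 5N_\ell\log(80N_\ell)\}. \tag{5}$$
*Then the constraint (4) is feasible. Every solution $J$ of (3), with or without that constraint, satisfies, for each $j$ and $a=(W_j^{(\ell)}A_J)^\top$,*
$$\|W_j^{(\ell)}\phi-a^\top\phi_J\|_n^2+\|a\|_w^2\le4\,\alpha_{j,\ell}\,\zeta_\ell\,\lambda_\ell\,\rho_\ell^2. \tag{6}$$
*If (4) is imposed in every layer and Assumption 1 holds, then, with $\hat c=20/3$,*
$$\|\hat f-f^\sharp\|_n\le\sum_{\ell=2}^L(\sqrt{\hat c}\,R)^{L-\ell+1}\Big(\lambda_\ell\prod_{\ell'=\ell}^L\alpha_{\ell'}\zeta_{\ell'}\Big)^{1/2}. \tag{7}$$

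Appendix A contains the complete proof.

**Comparison with the original statement.** In [11], $\lambda_\ell>0$ is the infimum of those $\lambda$ for which $k_\ell\ge5N_\ell\log(80N_\ell)$. This choice satisfies (5) by continuity. The two terms on the left of (6) give the layerwise error bound and the parameter norm bound, Eqs. (6) and (7) of [11]. Our (7) gives the overall bound, Eq. (8) there. Where normalizations in [11] differ between displays, we follow its proof: $\alpha_j\rho^2$ is the factor in its Eqs. (12)–(13), and $5/3$ is the constant supplied by its Lemma 1.

One point needs a correction. In the norm bound, [11] absorbs $4\zeta_\ell$ into $\hat c$, so its overall bound has no product of the $\zeta_\ell$. This is valid when the $\zeta_\ell$ are bounded. In particular, $\zeta_\ell\le1$ if $\theta=1$ or $\|Z_\ell\|_{\rm op}\le1$. Then (7) gives the original form
$$\|\hat f-f^\sharp\|_n\le\sum_{\ell=2}^L\bar R^{\,L-\ell+1}\sqrt{\zeta_\ell\lambda_\ell},\qquad \bar R=R\sqrt{\hat c\max_\ell\alpha_\ell}.$$
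For unbounded $\zeta_\ell$, both absorbed bounds are false, as Appendix C shows. The published trace version [12] retains the corresponding product, and we prove it in Appendix B.

**The width.** The linear order in (5) cannot be improved. If $\Sigma=5\lambda I$, then $\|E_J\|_{\rm op}\le4\lambda$ forces $J$ to contain every node, so $k\ge m>N$.

## 4 Relation to existing work

The proofs of Theorem 1 known to us [11, 12] go through Bach's sampling theorem [1], as does the extension to recurrent networks [7]. That route also shows that independent sampling succeeds with high probability. Theorem 1 does not need this, and we do not prove it. Our passage from Lemma 2 to (6) is that of [11], and the layerwise error recursion follows the idea of [10, 11].

The inverse-trace potential, its Sherman–Morrison update, and the summation over all candidate vectors come from Batson, Spielman and Srivastava [2]. Their method is well known to remove logarithmic factors. Chkifa and Dolbeault [3] use the lower barrier alone. Versions governed by an effective dimension are due to Cohen, Nelson and Woodruff [5] and to Chkifa, Dolbeault, Krieg and Ullrich [4], who also control the sum of the weights. These arguments move a barrier in finite steps and verify an invariant after each step. They also choose the weights along the way, whereas Theorem 1 prescribes them.

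The closest earlier statement to Lemma 1 is the one-sided spectral rounding with linear costs of Lau and Zhou [8], proved by analyzing a randomized iterative algorithm. Summing the optimality conditions of an extremal selection is familiar from experimental design [9]. Friedland [6] minimizes a penalized barrier globally to obtain two-sided sparsifiers, using second variations, John's theorem and an outer iteration.

What we add is the function $\Phi$ of Lemma 1, in which the barrier shift $t$ also multiplies the potential. With this choice, the derivative in $t$ is exactly a positive combination of the changes caused by adding one node. No finite step has to be estimated, and the cost bound comes from the value of $\Phi$ itself.

## 5 Conclusion

The compression theorem for Spectral-Pruning follows from one extremal argument and a layerwise recursion. The proof uses no probability, retains the original constants, and reduces the required width to a constant multiple of the degree of freedom.

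## A Proof of Theorem 1

### A.1 Preparation of lemmas

**Lemma 1.** *Let $u_1,\dots,u_m$ span a Euclidean space, let $G=\sum_ju_ju_j^\top$, and let $w_j,h_j>0$. Let $B$ be symmetric, and let $t_0>0$ satisfy $B+t_0G\succ0$. Then there is a list $J$, possibly empty, such that*
$$B_J:=B+\sum_{j\in J}\frac{u_ju_j^\top}{w_j}\succeq0,\qquad 
h(J):=\sum_{j\in J}h_j\le t_0\sum_{j=1}^mh_j\big(w_j+u_j^\top(B+t_0G)^{-1}u_j\big).$$

*Proof.* For a list $J$ and $t>0$ with $B_J+tG\succ0$, put
$$C=(B_J+tG)^{-1},\qquad d_j=w_j+u_j^\top Cu_j,\qquad \Phi(J,t)=h(J)+t\sum_{j=1}^mh_jd_j.$$
The claimed cost bound is $K=\Phi(\emptyset,t_0)$. Note that $\sum_jh_jd_j=\sum_jh_jw_j+\operatorname{Tr}(HC)$, where $H=\sum_jh_ju_ju_j^\top\succ0$.

By the Sherman–Morrison formula, appending $j$ to $J$ changes $C$ by $-Cu_ju_j^\top C/d_j$. Also, $\partial_tC=-CGC=-\sum_jCu_ju_j^\top C$. Therefore
$$\partial_t\Phi(J,t)=\sum_{j=1}^m\big(h_jd_j-t\,u_j^\top CHCu_j\big)=\sum_{j=1}^md_j\,\big[\Phi(J+j,t)-\Phi(J,t)\big]. \tag{8}$$

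Suppose that none of the finitely many lists with $h(J)\le K$ has $B_J\succeq0$. For each of them, $t$ ranges over an interval $(t_J,\infty)$ with $t_J>0$. The function $\Phi(J,\cdot)$ tends to infinity at both ends: at $t_J$ because $\operatorname{Tr}(HC)\to\infty$, and at infinity because $d_j\ge w_j$. Every other list has $\Phi>K$. Hence $\Phi$ attains its minimum.

Take a minimizer $(J,t)$ with $J$ as long as possible. The left side of (8) is then zero, while every bracket on the right is positive. This is a contradiction. ∎

**Lemma 2.** *Under (5), there is a list $J$ of length $k$ that satisfies (4) and $E_J\preceq4\lambda P$.*

*Proof.* We use a single cost to control both the length and (4). Indices range over the nodes with $\tau_j>0$. Put
$$c=\min_j\tau_j^{-1}\le m,\qquad p=\tfrac53m-c>0,\qquad h_j=p+(\tau_j^{-1}-c).$$
Then $\sum_j\tau_jh_j\le p+m-c\le\frac85p$. Let $u_j=\Sigma^{1/2}e_j$ and $B=(3\lambda I-\Sigma)/(4\lambda)$. We first find a list with
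$$B_J\succeq0,\qquad h(J)\le kp. \tag{9}$$

If $B\succeq0$, the empty list works. Otherwise $\Sigma$ has an eigenvalue above $3\lambda$, so $N>3/4$. Since $5\log60>16$, condition (5) then gives $k\ge16N$. As $B$ is positive on $\ker\Sigma$, it suffices to apply Lemma 1 on the range of $\Sigma$, with $G=\Sigma$ and $t_0=1/(2\lambda)$. We have $B+t_0G\succeq(\Sigma+\lambda I)/(4\lambda)$, so $u_j^\top(B+t_0G)^{-1}u_j\le4\lambda N\tau_j$. The lemma gives $B_J\succeq0$ and
$$h(J)\le\Big(\frac k2+2N\Big)\sum_j\tau_jh_j\le\frac{5k}8\cdot\frac{8p}5=kp.$$
This proves (9).

The cost bound implies both $|J|\le k$ and $\sum_{j\in J}(\tau_j^{-1}-c)\le kp$. Pad $J$ to length $k$ with a node for which $\tau_j^{-1}=c$. This preserves $B_J\succeq0$ and gives $\sum_{j\in J}\tau_j^{-1}\le k(p+c)=\frac53mk$, which is (4).

Finally, $B_J\succeq0$ says that
$$I+\sum_{j\in J}\frac{u_ju_j^\top}{w_j}\succeq\frac{\Sigma+\lambda I}{4\lambda}.$$
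Inverting and using (2) with $U=\Sigma^{1/2}$ gives $E_J\preceq4\lambda P$. ∎

### A.2 Proof of Theorem 1

**Step 1: One layer.** The list in Lemma 2 is feasible and has $\mathcal L\le4\lambda\zeta$. Thus every minimizer $J$, constrained or not, has $\mathcal L(J)\le4\lambda\zeta$.

By (1), the left side of (6) equals $W_jE_JW_j^\top$. If $j\in\tilde J$, this is at most both $\rho^2\|E_J\|_{\rm op}$ and $\rho^2\|ZE_JZ^\top\|_{\rm op}$, and hence at most $\rho^2\mathcal L(J)$. If $j\notin\tilde J$, it is at most $\|W_j\|^2\|E_J\|_{\rm op}\le\alpha_j\rho^2\mathcal L(J)$. This proves (6).

**Step 2: The whole network.** Put $\varepsilon_\ell=\max_j\|\hat F_{\ell,j}-F^\sharp_{\ell,j}\|_n$ and $s_\ell=2\rho_\ell\sqrt{\alpha_\ell\zeta_\ell\lambda_\ell}$. With $a$ as in (6),
$$\hat F_{\ell,j}-F^\sharp_{\ell,j}=\big(W_j^{(\ell)}\phi-a^\top\phi_{J_\ell}\big)+a^\top\big(\eta(\hat F_{\ell-1})-\eta(F^\sharp_{\ell-1})\big)_{J_\ell}. \tag{10}$$
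The first term has norm at most $s_\ell$ by (6). The second has norm at most $\|a\|_1\varepsilon_{\ell-1}$, since $\eta$ is 1-Lipschitz. By Cauchy–Schwarz, (4) and (6),
$$\|a\|_1\le\|a\|_w\Big(\sum_{i\in J_\ell}w_i^{-1}\Big)^{1/2}\le s_\ell\sqrt{\frac{5m_\ell}{3\lambda_\ell}}.$$
Since $4\le\hat c=20/3$, we obtain
$$\varepsilon_\ell\le\rho_\ell\sqrt{\hat c\,\alpha_\ell\zeta_\ell}\,\big(\sqrt{\lambda_\ell}+\sqrt{m_\ell}\,\varepsilon_{\ell-1}\big),\qquad\varepsilon_1=0. \tag{11}$$
Either normalization in Assumption 1 gives $\rho_\ell\prod_{\ell'>\ell}\rho_{\ell'}\sqrt{m_{\ell'}}\le R^{L-\ell+1}$. Unrolling (11) therefore proves (7). ∎

## B The trace version

In [12, Theorem 1], the operator norms in (3) are replaced with traces, (4) is imposed, and the layers are pruned from $\ell=L$ downwards, with $J_{L+1}=(1)$. For layer $\ell$, let $(q_j)_{j\in J_{\ell+1}}$ sum to one and be proportional to the inverse leverage scores of layer $\ell+1$. The matrix $Z$ has rows $\sqrt{m_\ell q_j}\,W_j/\rho$ for $j\in J_{\ell+1}$. The assertion is (7) with $\alpha_\ell=1$ and
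$$\zeta_\ell=\frac{\theta N+(1-\theta)\operatorname{Tr}(ZPZ^\top)}{\theta\rho^2/\|Q\|_{\rm op}+(1-\theta)m_\ell},\qquad Q=\sum_{j\in J_{\ell+1}}q_jW_j^\top W_j.$$

By Lemma 2, the optimal objective is at most $4\lambda$ times the numerator. It is at least $\operatorname{Tr}(QE_J)/\rho^2$ times the denominator, because $Z^\top Z=m_\ell Q/\rho^2$ and $\operatorname{Tr}(QE_J)\le\|Q\|_{\rm op}\operatorname{Tr}E_J$. Hence $\operatorname{Tr}(QE_J)\le s_\ell^2$. By (1), this is the $q$-average of (6).

Now put $\varepsilon_\ell^2=\sum_{j\in J_{\ell+1}}q_j\|\hat F_{\ell,j}-F^\sharp_{\ell,j}\|_n^2$. By Cauchy–Schwarz and (4), the last term of (10) has squared norm at most
$$\|a\|_w^2\sum_{i\in J_\ell}w_i^{-1}\|\hat F_{\ell-1,i}-F^\sharp_{\ell-1,i}\|_n^2\le\|a\|_w^2\,\frac{5m_\ell}{3\lambda_\ell}\,\varepsilon_{\ell-1}^2.$$
The triangle inequality in the $q$-weighted norm gives (11), and hence (7). ∎

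## C The factors $\zeta_\ell$ cannot be absorbed

This example is not used in the proof. It shows that $\zeta_\ell$ cannot be deleted from the bound on $\|a\|_w^2$ in (6). It also shows that the factors $\zeta_{\ell'}$ with $\ell'>\ell$ cannot be deleted from (7). Both failures occur for every choice of universal constant.

We choose a large $T$, then a large integer $M$, and then let $\beta\to\infty$. The symbol $\asymp$ hides absolute constants. Take $L=4$, $\eta(x)=x$, $\theta=1/2$ and $r_\ell=\rho_\ell$. Let $(g,g')$ run through $\{\pm1\}^2$ on four samples, so that $1,g,g'$ are orthonormal. Define the hidden layers by
$$\phi^{(2)}=x=(g,\ Tg',\ \beta),$$
$$\phi^{(3)}=\big(x_1+\tfrac{x_2}T+x_3-\beta,\ \ x_1-\tfrac{x_2}T-x_3+\beta,\ \ x_2\big)=(g+g',\ g-g',\ Tg').$$
Let $W^{(3)}$ have $M$ rows $(\frac12,\frac12,0)$, which form $\tilde J_3$, and $M$ rows $(0,0,1)$. Let $\hat f=Tg'$ be the average of the latter $M$ nodes, and take $\tilde J_2=\tilde J_4=\{1\}$. Then $\rho_\ell\le3/\sqrt{m_\ell}$ and $\alpha_\ell\le2$.

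Take $(k_2,k_3,k_4)=(1,50,1)$ and choose $\lambda_\ell$ as in [11], so that $k_\ell=5N_\ell\log(80N_\ell)$. Then $N_2=N_4=\nu\in(0,1)$ and $N_3\in(1.9,2)$ are absolute constants.

**Layer 2.** Here $\Sigma=\operatorname{diag}(1,T^2,\beta^2)$, so $\lambda_2/\beta^2\to1/\nu-1$ and $\tau_3\to1$. Node 3 satisfies (4), and it is the only node that lowers the objective by order $\beta^2$. It is therefore selected. This gives $F_2^\sharp=(-\gamma\beta,\gamma\beta,0)$ with $\gamma\to1-\nu$.

**Layer 3.** The nonzero eigenvalues of $\Sigma$ are $2$ and $2+T^2$, so $\lambda_3\asymp1$. Since $P_{33}\le1$, we have $\tau_1=\tau_2\ge(N_3-1)/(2N_3)>1/5$. Thus lists drawn from nodes 1 and 2 satisfy (4), and $w:=w_1=w_2\asymp1$.

Apply (2) with $u_1=(1,1)^\top$, $u_2=(1,-1)^\top$ and $u_3=(0,T)^\top$. If $J$ contains $n_i$ copies of node $i$, then
$$\|ZE_JZ^\top\|_{\rm op}\ge\frac{M}{1+(n_1+n_2)/w},$$
with equality exactly when $n_1=n_2$. As $\|E_J\|_{\rm op}$ does not depend on $M$, the minimizer for large $M$ has $n_1=n_2=25$.

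The row $(0,0,1)$ then receives the coefficients $a_j=\pm T/(w+50)$. Hence $\|a\|_w^2\asymp T^2$, while $\alpha_3,\lambda_3,\rho_3,m_3$ stay bounded. This refutes the absorbed norm bound. The corresponding coordinates of $F_3^\sharp$ equal $-50T\gamma\beta/(w+50)$.

**Layer 4.** The nonzero eigenvalues are $M$ and $MT^2$. A copy of $Tg'$ has the largest leverage score, so it satisfies (4). It lowers both terms of (3), whereas a copy of $g$ lowers neither, so it is selected. As $T\to\infty$, uniformly in $M$, we have $\lambda_4/(MT^2)\to1/\nu-1$ and $M\tau_j\to1$. Its output coefficient $T^2/(T^2+w_j)$ therefore tends to $\nu$.

It follows that $\|\hat f-f^\sharp\|_n\asymp T\beta$. With the factors $\zeta_{\ell'}$ for $\ell'>\ell$ deleted, the term $\ell=2$ of (7) is $O(\beta)$ uniformly in $T$ and $M$. The other terms do not depend on $\beta$. The absorbed overall bound thus fails for large $T$. ∎
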